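\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\begin{frontmatter}

\title{An Elementary Proof of the Block Width Bounds for Residual Neural Networks with Inner Width One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider residual neural networks from $\R^n$ to $\R^m$ with one neuron in each residual branch and with LeakyReLU, ReLU or ReLU-like activation. Zhou, Zhou and Yang proved that the minimum block width is $\max\{n,m\}$ for $L^p$ approximation, and lies between $\max\{n,m\}$ and $\min\{n+m,\max\{2n+1,m\}\}$ for uniform approximation. Their proof relies on universality theorems for narrow multi-layer perceptrons and on the extension and factorization of diffeomorphisms. We give a short proof of the full result that uses none of these. The main observation is that one coordinate of an injective hidden state can be replaced by any continuous function, provided the other coordinates identify only finitely many pairs of inputs. At block width at least $2n+1$, linear algebra lets us arrange this for each coordinate in turn.
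\end{abstract}
\end{frontmatter}

\section{Introduction}
\subsection{Motivation}
A residual neural network (ResNet) maps its input affinely into $\R^w$, applies finitely many blocks $z\mapsto z+\Phi(z)$, and ends with an affine readout. The number $w$ is its block width, and the number of neurons in each branch $\Phi$ is its inner width. Let the input and output dimensions be $n$ and $m$, let the inner width be one, and let the activation $\sigma$ be LeakyReLU, ReLU or ReLU-like. \citet{ZZY} showed that the least block widths for $L^p$ approximation ($1\le p<\infty$) and for uniform approximation on compact sets satisfy
\begin{gather}
w^p_{\min}(n,m,\sigma)=\max\{n,m\},\label{eq_Lp}\\
\max\{n,m\}\le w^{\sup}_{\min}(n,m,\sigma)\le\min\{n+m,\max\{2n+1,m\}\}.\label{eq_sup}
\end{gather}

The difficult part is the bound $\max\{2n+1,m\}$. With $n+m$ coordinates, a network can keep its input while it builds the output. With only $m$ coordinates, the output must end up where the input was stored. This suggests two questions:
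\begin{itemize}
\item Can the stored input simply be overwritten, one coordinate at a time?
\item Can both \eqref{eq_Lp} and \eqref{eq_sup} be derived directly from the formula for a block?
\end{itemize}
We answer both in the affirmative.

\subsection{Related Work}
\citet{ZZY} obtain their upper bounds by simulating multi-layer perceptrons (MLPs). For \eqref{eq_Lp} they invoke the universality theorem of \citet{Cai}. For \eqref{eq_sup} they follow \citet{Hwang}. The target is approximated by a projection of a smooth embedding, which extends to a diffeomorphism \citep{Palais}. The diffeomorphism is reduced to single-coordinate transformations \citep{Teshima}, and these are approximated by narrow LeakyReLU MLPs \citep{Hwang}. We know of no earlier proof of the bound $\max\{2n+1,m\}$ that avoids approximating diffeomorphisms.

Several of our ingredients are known. Proposition~\ref{prop_shear} spreads a shallow network over many layers, a device described by \citet{HS}, and its density argument is classical \citep[see][]{Pinkus}. Proposition~\ref{prop_values}(a) is a version of the top-down adjustment of levels of \citet{LJ}, who treated scalar $L^1$ approximation by one-neuron ReLU ResNets. Collapsing grid cells and then moving the resulting points is the usual plan for $L^p$ approximation \citep{LJ,LLS,RZ}. Proposition~\ref{prop_position} adapts the classical general position argument for polyhedra \citep[see][]{HW}. Replacing the components of a map one by one also occurs in embedding theory, for example in \citet{FH}. Our lower bound uses the same two obstructions as \citet{Cai} and \citet{ZZY}.

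Narrow MLPs with monotone activations are limits of projections of injective maps, which leads to topological lower bounds \citep{Hwang,CW}. A residual block, in contrast, can fold space. \citet{RL} use folds to separate linked data, and \citet{ZZY} use them in examples, but their proof of \eqref{eq_sup} passes through invertible maps. Folds are what make our proof short.

\subsection{Contributions of this Paper}
The bounds \eqref{eq_Lp} and \eqref{eq_sup} are due to \citet{ZZY}. Our contribution is the proof, which Table~\ref{table_tools} compares with theirs.
\begin{itemize}
\item We prove a coordinate replacement principle (Theorem~\ref{thm_replace}). Applying it $n$ times gives the bound $\max\{2n+1,m\}$. To our knowledge this argument is new.
\item The two operations behind this principle also give the bound $n+m$ and the $L^p$ upper bound. All dimensions, exponents and activations of the original result are covered, and one fixed activation function suffices.
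\item The proof is self-contained apart from textbook facts, chiefly the Stone--Weierstrass theorem and the density of continuous functions in $L^p$.
\end{itemize}

\subsection{Organization}
Section 2 fixes the setting. Section 3 shows how residual blocks can modify a single coordinate. Section 4 deduces \eqref{eq_Lp} and \eqref{eq_sup}, and Section 5 comments on the limits of the method. The appendix checks that the usual activations are ReLU-like.

\begin{table}[htbp]
\caption{Tools behind the upper bounds.}\label{table_tools}
\centering\footnotesize
\begin{tabular}{p{0.22\textwidth}p{0.39\textwidth}p{0.28\textwidth}}
\toprule
\textbf{Bound} & \textbf{\citet{ZZY}} & \textbf{This paper}\\
\midrule
$L^p$,\newline $\max\{n,m\}$ & Universality of narrow MLPs & Shears, prescribed values\\
\midrule
Uniform,\newline $n+m$ & Extension and factorization of diffeomorphisms, their approximation by narrow MLPs & Shears\\
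\midrule
Uniform,\newline $\max\{2n+1,m\}$ & As above, and density of smooth embeddings & Shears, prescribed values, linear algebra\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
\subsection{Notations and Definitions}
\begin{itemize}
\item $Q=[0,1]^n$, $\mu$ is Lebesgue measure, and $\|\cdot\|$ is the Euclidean norm.
\item $s_+=\mathrm{ReLU}(s)=\max\{s,0\}$, and $\mathrm{LeakyReLU}_\beta(s)=\beta s+(1-\beta)s_+$ for $\beta>0$, $\beta\ne1$.
\item For $F:Q\to\R^w$, the notation $F=(t,u)$ means that $t$ is one coordinate of $F$, \emph{in any position}, and that $u:Q\to\R^{w-1}$ collects the others.
\item A \emph{double point} of a map $u$ on $Q$ is a point $a\in Q$ such that $u(a)=u(b)$ for some $b\in Q\setminus\{a\}$.
\end{itemize}
An activation family $\sigma$ is a nonempty set of Borel functions $\R\to\R$.

\begin{definition}[ReLU-like]
A function $\sigma_0$ is ReLU-like if, on every compact interval, $s_+$ is a uniform limit of functions $c\,\sigma_0(as+b)+d$. A family is ReLU-like if all its members are.
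\end{definition}
In particular, ReLU itself is ReLU-like.

\subsection{Preliminaries of Residual Neural Networks}
\begin{definition}[ResNet]
A residual block of block width $w$ and inner width $\bar w$ is a map $z\mapsto z+A'(\sigma_0(A(z)))$, where $A:\R^w\to\R^{\bar w}$ and $A':\R^{\bar w}\to\R^w$ are affine and $\sigma_0\in\sigma$ acts coordinatewise. A ResNet is a map $T'\circ\phi\circ T$, where $T:\R^n\to\R^w$ and $T':\R^w\to\R^m$ are affine and $\phi$ is a finite composition of such blocks. We call $\phi\circ T$ a hidden state.
\end{definition}
Unless stated otherwise, $\bar w=1$. The blocks are then the maps
\[
z\mapsto z+\sigma_0(\ell(z))\,v+b,\qquad v,b\in\R^w,\quad \ell:\R^w\to\R\text{ affine}.
\]

\begin{definition}[Minimum Block Width]
The number $w^{\sup}_{\min}(n,m,\sigma)$ is the least $w$ such that ResNets of block width $w$ and inner width one approximate every $f\in C(\R^n,\R^m)$ uniformly on every compact set. The number $w^p_{\min}(n,m,\sigma)$ is defined likewise, with $f\in L^p_{\mathrm{loc}}(\R^n,\R^m)$ and the $L^p$ norm.
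\end{definition}
Every compact set lies in a cube, and an affine change of variables can be absorbed in $T$. So it is enough to prove the upper bounds on $Q$.

\begin{definition}[Reachable Map]
A continuous map $F:Q\to\R^w$ is reachable if it is a uniform limit on $Q$ of hidden states of block width $w$ and inner width one.
\end{definition}
Affine maps are reachable, and so are uniform limits of reachable maps. Any $m$ coordinates of a reachable map form a uniform limit of ResNets, since $T'$ can be a coordinate projection.

\section{Approximation Properties of Compositions of Residual Blocks}
Throughout this section we use one fixed $\sigma_0\in\sigma$, which is either ReLU-like or equal to some $\mathrm{LeakyReLU}_\beta$.

\subsection{The Ability to Perform ReLU Steps and Shears}
The activation enters the proof only through the first proposition.

\begin{proposition}[ReLU Step]\label{prop_step}
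If $F$ is reachable, then so is $F+\ell(F)_+v$ for every affine $\ell:\R^w\to\R$ and every $v\in\R^w$.
\end{proposition}
\begin{proof}
Let $\sigma_0$ be ReLU-like, and let hidden states $F_k$ converge uniformly to $F$. For large $k$, all values of $\ell(F_k)$ on $Q$ lie in one compact interval. Choose $\rho_k(s)=c_k\sigma_0(a_ks+b_k)+d_k$ converging to $s_+$ uniformly there. Then $F_k+\rho_k(\ell(F_k))v$ is a hidden state with one more block, and it converges uniformly to $F+\ell(F)_+v$.

Now let $\sigma_0=\mathrm{LeakyReLU}_\beta$. Blocks are Lipschitz, so they preserve reachability. So does $G\mapsto G+\ell(G)v'$ for any $v'\in\R^w$, because $\ell(G)=\sigma_0(\ell(G)+C)-C$ on $Q$ for large $C$. Put $\kappa=\beta/(1-\beta)$ and $\lambda=\ell(v)-\ell(0)$, and note that $s_++\kappa s=\sigma_0(s)/(1-\beta)$. If $\kappa\lambda\neq1$, we reach successively
\[
G=F+\frac{\ell(F)_++\kappa\,\ell(F)}{1-\kappa\lambda}\,v
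\qquad\text{and}\qquad
G-\kappa\,\ell(G)\,v=F+\ell(F)_+v.
\]
If $\kappa\lambda=1$, apply this to $\theta v$ and let $\theta\uparrow1$.
\end{proof}

\begin{proposition}[Shear]\label{prop_shear}
If $(t,u)$ is reachable and $\varphi:u(Q)\to\R$ is continuous, then $(t+\varphi(u),u)$ is reachable.
\end{proposition}
\begin{proof}
A ReLU step adds any multiple of $(a\cdot u+b)_+$ to $t$ and leaves $u$ unchanged. So it suffices to show that the functions $z\mapsto(a\cdot z+b)_+$ span a dense subspace of $C(u(Q))$. Their closed span contains each $e^{a\cdot z}$, by piecewise linear interpolation of the exponential function. The functions $e^{a\cdot z}$ span an algebra that contains the constants and separates points, so the Stone--Weierstrass theorem applies.
\end{proof}

\subsection{The Ability to Replace a Coordinate}
We first prescribe finitely many values of a coordinate, and then all of them.

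\begin{proposition}[Prescribed Values]\label{prop_values}
Let $(t,u)$ be reachable and let $C_1,\dots,C_N\subset Q$. Suppose that either
\begin{itemize}
\item[(a)] the sets $t(C_i)$ lie in pairwise disjoint compact intervals, or
\item[(b)] $(t,u)$ is constant on each $C_i$, with different values for different $i$.
\end{itemize}
Then for any $y_1,\dots,y_N\in\R$ there is a reachable map $(t',u)$ with $t'=y_i$ on $C_i$ for all $i$.
\end{proposition}
\begin{proof}
(a) Number the intervals $[a_i,b_i]$ from left to right. After adding a constant to $t$, we may assume that $a_1>b_0:=\max_i y_i$. For $i=N,N-1,\dots,1$, apply to this coordinate the two ReLU steps
\begin{equation}\label{eq_fold}
s\mapsto s-(s-a_i)_+,\qquad
s\mapsto s+\frac{y_i-a_i}{a_i-b_{i-1}}\,(s-b_{i-1})_+.
\end{equation}
The first sends $[a_i,b_i]$ to $a_i$, and the second sends $a_i$ to $y_i$. Both fix every $s\le b_{i-1}$. Hence they disturb neither the intervals still to be treated nor the values already assigned.

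(b) Let $(t_i,u_i)$ be the value on $C_i$. For $c\in\R^{w-1}$ outside finitely many hyperplanes, the numbers $t_i+c\cdot u_i$ are distinct. Shear $t$ to $t+c\cdot u$ and apply (a).
\end{proof}

\begin{theorem}[Coordinate Replacement]\label{thm_replace}
Let $(t,u)$ be reachable and injective, and suppose that $u$ has only finitely many double points. Then $(h,u)$ is reachable for every continuous $h:Q\to\R$.
\end{theorem}
\begin{proof}
Proposition~\ref{prop_values}(b), applied to singletons, gives a reachable map $(t',u)$ with $t'=h$ at every double point of $u$. Thus $h-t'$ vanishes on every fibre of $u$ with more than one point, so it is constant on every fibre. Write $h-t'=\varphi(u)$. Since $Q$ is compact, $u:Q\to u(Q)$ is a quotient map, so $\varphi$ is continuous. By Proposition~\ref{prop_shear}, $(t'+\varphi(u),u)=(h,u)$ is reachable.
\end{proof}

For a curve in $\R^3$, the picture is a knot diagram $u$ with height function $t$. We correct the heights at the finitely many crossings, and one shear then corrects them everywhere else.

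\section{Minimum Block Width of ResNet}
\subsection{Minimum Block Width for $L^p$ Approximation}
We begin with the upper bound, and then prove a lower bound that serves both norms.

\begin{theorem}[Upper Bound for $L^p$ Approximation]\label{thm_upper_Lp}
If $\sigma$ is LeakyReLU, ReLU or ReLU-like and $1\le p<\infty$, then $w^p_{\min}(n,m,\sigma)\le\max\{n,m\}$.
\end{theorem}
\begin{proof}
Let $w=\max\{n,m\}$ and $\varepsilon>0$. By density, and after appending zero coordinates, we may assume that the target is a continuous map $f:Q\to\R^w$. Cut $[0,1]$ into $k$ equal intervals, and hence $Q$ into closed cubes $Q_i$. For large $k$ there are $y_i\in\R^w$ with $\max_{Q_i}\|f-y_i\|<\varepsilon$. Perturb the $y_i$ so that their first coordinates are distinct. Let $M$ bound the absolute values of all coordinates of $f$ and of the $y_i$.

Shrink the $k$ intervals about their midpoints by a factor $\theta<1$. This gives disjoint compact intervals $I_1,\dots,I_k$, and cubes $C_i\subset Q_i$ of total measure $\theta^n$. Starting from the affine map $x\mapsto(x,0)\in\R^w$, we proceed in three steps.
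\begin{enumerate}
\item For $j=1,\dots,n$, use Proposition~\ref{prop_values}(a) to make coordinate $j$ equal to $r$ on $\{x:x_j\in I_r\}$ for each $r$. The map is now constant on each $C_i$, with distinct values.
\item For $j=1,\dots,w$, use Proposition~\ref{prop_values}(b) to make coordinate $j$ equal to that of $y_i$ on each $C_i$. Hypothesis (b) persists, because after $j=1$ the first coordinate distinguishes the cubes.
\item Truncate each coordinate to $[-M,M]$ by the ReLU steps $s\mapsto s-(s-M)_+$ and $s\mapsto s+(-M-s)_+$.
\end{enumerate}
The resulting reachable map $F$ equals $y_i$ on $C_i$, so
\[
\int_Q\|F-f\|^p\,d\mu\le\varepsilon^p+(2M\sqrt w)^p(1-\theta^n).
\]
Since $M$ does not depend on $\theta$, this is less than $2\varepsilon^p$ for $\theta$ close to $1$.
\end{proof}

\begin{theorem}[Lower Bound]\label{thm_lower}
Let $w<\max\{n,m\}$ and $K=[-2,2]^n$. There is an $f\in C(\R^n,\R^m)$ that ResNets of block width $w$ cannot approximate on $K$, uniformly or in any $L^p$ with $1\le p<\infty$, whatever their activation family and inner width.
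\end{theorem}
\begin{proof}
By H\"older's inequality it suffices to exclude approximation in $L^1(K)$. Let $R=T'\circ\phi\circ T$ be a ResNet of block width $w$.

If $w<n$, take $f(x)=(\|x\|,0,\dots,0)$. The linear part of $T$ annihilates a unit vector $v$, so $R(x+v)=R(x)$. The balls $B=\{\|x\|\le1/4\}$ and $B+v$ are disjoint subsets of $K$. Therefore
\[
\int_K\|R-f\|\,d\mu\ge\int_B\|f(x+v)-f(x)\|\,d\mu\ge\tfrac12\mu(B).
\]

If $w<m$, take $f(x)=(x_1,x_1^2,\dots,x_1^m)$. The image of $T'$ lies in a hyperplane, so the functions $1,R_1,\dots,R_m$ are linearly dependent. But $1,f_1,\dots,f_m$ are independent in $L^1(K)$, and independence of a finite tuple is an open condition in any normed space.
\end{proof}

\begin{theorem}[Minimum Block Width for $L^p$ Approximation]
If $\sigma$ is LeakyReLU, ReLU or ReLU-like and $1\le p<\infty$, then $w^p_{\min}(n,m,\sigma)=\max\{n,m\}$.
\end{theorem}
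\begin{proof}
Combine Theorems~\ref{thm_upper_Lp} and~\ref{thm_lower}.
\end{proof}

\subsection{Minimum Block Width for Uniform Approximation}
A small perturbation of the target supplies the hypotheses of Theorem~\ref{thm_replace}. Below, $x_1,\dots,x_n$ are the coordinate functions on $Q$.

\begin{proposition}[General Position]\label{prop_position}
Every continuous $f:Q\to\R^w$ is a uniform limit of continuous maps $g$ with the following property. Among the functions $x_1,\dots,x_n,g_1,\dots,g_w$, any $2n+1$ form an injective map, and any $2n$ form a map with finitely many double points.
\end{proposition}
\begin{proof}
Triangulate $Q$, and let $\mathcal L$ be the space of functions that are affine on each simplex. Such a function is given by freely chosen values at the vertices. If the triangulation is fine, the interpolant of each $f_j$ in $\mathcal L$ is as close to $f_j$ as we wish.

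For each pair $(\Delta,\Delta')$ of $n$-simplices, possibly equal, let $V$ be the union of their vertex sets, so $|V|\le2n+2$. We choose $g_1,\dots,g_w\in\mathcal L$ so that, for every such $V$,
\begin{equation}\label{eq_generic}
\begin{gathered}
\text{any $|V|$ or fewer members of the list }1,x_1,\dots,x_n,g_1,\dots,g_w\\
\text{are linearly independent on $V$.}
\end{gathered}
\end{equation}
The functions $1,x_1,\dots,x_n$ are already independent on the vertices of $\Delta$. Append the $g_j$ one at a time. On each $V$, the new function must avoid the span of any $|V|-1$ or fewer earlier members. This excludes finitely many proper subspaces of $\mathcal L$, so $g_j$ can be taken arbitrarily close to the interpolant of $f_j$.

Let $a\in\Delta$ and $b\in\Delta'$ be distinct points. Let $\alpha,\alpha'\in\R^V$ be their barycentric coordinates, extended by zero, and put $d=\alpha-\alpha'\ne0$. Then
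\[
h(a)-h(b)=\langle d,h|_V\rangle\qquad\text{for all }h\in\mathcal L.
\]
By \eqref{eq_generic}, the hyperplane $d^\perp\subset\R^V$ contains at most $|V|-1\le2n+1$ members of the list, one of which is the constant $1$. So at most $2n$ of the other members take equal values at $a$ and $b$. This proves the first assertion.

Now fix $2n$ of these other members, and suppose that each takes equal values at $a$ and $b$. Then $|V|=2n+2$, so $\Delta$ and $\Delta'$ share no vertex, and $d$ restricts to $\alpha$ and $-\alpha'$ on their vertex sets. The fixed functions together with $1$ span $d^\perp$, so they determine $d$ up to a scalar. The scalar is determined because the entries of $\alpha$ sum to $1$. Hence each of the finitely many pairs $(\Delta,\Delta')$ contributes at most one pair $(a,b)$.
\end{proof}

\begin{theorem}[Bounds on the Minimum Block Width for Uniform Approximation]
If $\sigma$ is LeakyReLU, ReLU or ReLU-like, then
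\[
\max\{n,m\}\le w^{\sup}_{\min}(n,m,\sigma)\le\min\{n+m,\max\{2n+1,m\}\}.
\]
In particular, $w^{\sup}_{\min}(n,m,\sigma)=m$ whenever $m\ge2n+1$.
\end{theorem}
\begin{proof}
The lower bound is Theorem~\ref{thm_lower}. Let $f:Q\to\R^m$ be continuous. For $w=n+m$, a sequence of $m$ shears turns $(x,0)$ into $(x,f(x))$, so this width suffices.

For $w=\max\{2n+1,m\}$, append zero coordinates so that $f$ maps into $\R^w$, and approximate it by a map $g$ from Proposition~\ref{prop_position}. For $0\le j\le n$ put
\[
H_j=(g_1,\dots,g_j,\;x_{j+1},\dots,x_n,\;g_{n+1},\dots,g_w).
\]
The map $H_0$ is reachable, since it arises from $(x,0)$ by shears. Suppose that $H_{j-1}$ is reachable, and write it as $(x_j,u)$. It has $w\ge2n+1$ coordinates, so it is injective. The map $u$ has at least $2n$ coordinates, so it has finitely many double points. By Theorem~\ref{thm_replace}, $H_j=(g_j,u)$ is reachable. Hence $H_n=g$ is reachable, and therefore so is $f$.
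\end{proof}

\section{Discussion}
The second map in \eqref{eq_fold} folds the line, so it can reverse the order of two points that lie over the same value of $u$. This lets Theorem~\ref{thm_replace} treat each crossing independently, and it is why no ambient diffeomorphism is needed. For the same reason, the argument does not reprove the corresponding theorem of \citet{Hwang} for LeakyReLU MLPs.

We have not narrowed the gap in \eqref{eq_sup} for $m\le2n$. At block width $2n$, the other $2n-1$ coordinates can have curves of double points, and prescribing finitely many values no longer suffices. It would be interesting to know whether a replacement principle holds along such curves.

\section{Appendix: Examples of ReLU-like Activations}
Two observations cover all twelve examples listed by \citet{ZZY}.
\begin{itemize}
\item If $\sigma_0(s)-\lambda s_+$ is bounded on $\R$ for some $\lambda\ne0$, then $\sigma_0(ks)/(\lambda k)\to s_+$ uniformly as $k\to\infty$. This applies to ELU, CELU, SELU, Softplus, GELU, SiLU, Mish and HardSwish.
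\item If $\sigma_0(s_0+s)=\sigma_0(s_0)+\lambda s_+$ for some $s_0$, some $\lambda\neq0$ and all small $|s|$, then $k(\sigma_0(s_0+s/k)-\sigma_0(s_0))/\lambda=s_+$ on any given compact interval once $k$ is large. This applies to ReLU6, Softshrink, HardSigmoid and HardTanh.
\end{itemize}

\end{document}
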